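\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\RHinf}{\mathbf{RH}_\infty}

\begin{document}

\title{Exact Robust Instability Radius for Two Classes
of Second Order Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the robust instability radius (RIR), the infimal norm of
a stable perturbation that stabilizes an unstable feedback loop. Hara,
Iwasaki, and Hori determined the RIR of $g(s)=(rs-1)/(s^2+ps+q)$ in two
cases. It is $|q|$ if $q<0$ and $p+rq>0$, and it is $1/\|g\|_{L_\infty}$ if
$q>0$, $p<0$, and $r^2q^2+2q>p^2$. We give a short, self-contained proof of
their whole theorem. In the second case, we place the pole of a first order
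all-pass perturbation so that the closed-loop Hurwitz determinant is positive
exactly when the loop gain exceeds one at a chosen frequency. This gives
strict stability in one step, by one calculation for all $r$.
\end{abstract}

\section{Introduction}

Sustained oscillations, such as the spike trains of a neuron, often develop
around an unstable equilibrium. It is therefore natural to ask how large the
unmodeled dynamics must be to make that equilibrium stable. For a linear
model, the answer is the robust instability radius (RIR) of Hara, Iwasaki,
and Hori \cite{HIH20}. Finding it is a minimum-norm version of the strong
stabilization problem \cite{YBL74}. A small gain argument bounds the RIR of a
system $g$ from below by $1/\|g\|_{L_\infty}$ \cite{Inoue13}. The hard part
is to produce stabilizing perturbations whose norms approach a lower bound.

The main theorem of \cite{HIH20} does so for two classes of systems
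$g(s)=(rs-1)/(s^2+ps+q)$. For the class with two unstable poles, the proof
has two stages. It solves coefficient equations for a first order all-pass
function that makes the loop marginally stable, and then perturbs the gain to
obtain strict stability. The calculation is printed for $r=0$, and the more
involved case $r\ne0$ is left out for lack of space.

Subsequent work extended both stages to systems of higher order. A
perturbation theorem in \cite{HIH22} passes from marginal stability with a
single mode to strict stability. An extended Nyquist criterion in
\cite{HKKIH24} gives marginal stabilization at norm $1/\|g\|_{L_\infty}$ when
the phase $\theta_g$ of $g(j\omega)$ satisfies
$\theta_g'(\omega_p)>|\sin\theta_g(\omega_p)|/\omega_p$. Here $g$ is strictly
proper and strongly stabilizable, with two unstable poles and a unique peak
frequency $\omega_p>0$. (We follow the accounts of these two results in
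\cite{KKHL24,HHIKK26}, which extend them to discrete time and to networks.)
To recover the second order theorem this way, one needs both general results
and must still locate the peak and verify the phase inequality.

In this paper, we prove the theorem of \cite{HIH20}, including $r\neq0$,
without passing through marginal stability. We keep the first order all-pass
perturbations of \cite{HIH20} but choose the pole differently, from one
linear equation. The Routh--Hurwitz inequality for the closed loop then
becomes the statement that the loop gain exceeds one at a prescribed
frequency. This observation, Lemma~\ref{lem:ap}, is our contribution, and it
replaces both stages above. The theorem and the lower bounds are known, and
we do not reprove the higher order results of \cite{HIH22,HKKIH24}. The only
facts we quote are Rouch\'e's theorem and the Routh--Hurwitz test in degrees
two and three.

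\textbf{Notation:}
ORHP stands for the half plane $\Re(s)>0$. A polynomial is Hurwitz if it has
no root with $\Re(s)\geq0$. We write $\RHinf$ for the functions $x/y$, where
$x$ and $y$ are real polynomials, $y$ is monic and Hurwitz, and
$\deg x\leq\deg y$. The norms $\|\cdot\|_{H_\infty}$ and
$\|\cdot\|_{L_\infty}$ are the suprema of the modulus over the ORHP and over
the imaginary axis.

\section{Robust Instability Radius (RIR)}

Throughout the paper, $p,q,r\in\IR$ and
\begin{equation}\label{g}
g(s)=\frac{n(s)}{d(s)}=\frac{rs-1}{s^2+ps+q}.
\end{equation}
Connecting $g$ in positive feedback with $\delta=x/y\in\RHinf$ gives the
monic characteristic polynomial
\[
\chi:=yd-xn .
\]
Let $\IS(g)$ consist of those $\delta\in\RHinf$ for which the loop is
internally stable, that is, $\chi$ is Hurwitz.\footnote{%
In \cite{HIH20}, internal stability is phrased as follows: $\delta g\neq1$ on
$\Re(s)\geq0$, and $\delta$ vanishes at no ORHP pole of $g$. This is the same
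condition whenever $d$ has no imaginary root and shares no ORHP root with
$n$. Both hypotheses of Theorem~\ref{thm} ensure this. Indeed, an imaginary
root requires $q\geq0$ and $pq=0$. A shared root $1/r>0$ gives
$p+rq=-1/r<0$ and $r^2q^2+2q-p^2=-1/r^2<0$.}
The RIR of $g$ is
\[
\rho_*:=\inf_{\delta\in\IS(g)}\|\delta\|_{H_\infty}.
\]

\section{Preliminaries}

We use the Routh--Hurwitz test in the following form. A real quadratic
$s^2+c_1s+c_0$ is Hurwitz if and only if $c_0,c_1>0$. A real cubic
$s^3+c_2s^2+c_1s+c_0$ is Hurwitz if and only if
\begin{equation}\label{RH}
c_0>0,\qquad c_1>0,\qquad c_1c_2-c_0>0 .
\end{equation}

The next two bounds come from \cite{HIH20} and \cite{Inoue13}, respectively.
We include their proofs to keep the paper self-contained.

\smallskip
\begin{prop}\label{prop:lb}
Let $g$ be given by (\ref{g}).
\begin{itemize}
\item[(a)] If $q<0$, then $\rho_*\geq|q|$.
\item[(b)] If $q>0$ and $p<0$, then $\rho_*\geq1/\|g\|_{L_\infty}$.
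\end{itemize}
\end{prop}
\smallskip

\textit{Proof:}
(a) A real monic Hurwitz polynomial is positive at the origin. For
$\delta\in\IS(g)$, this gives $q+\delta(0)=\chi(0)/y(0)>0$, so
$\|\delta\|_{H_\infty}\geq\delta(0)>|q|$.

(b) Both roots of $d$ lie in the ORHP. Suppose
$\|\delta\|_{H_\infty}\|g\|_{L_\infty}<1$. Since $g(\infty)=0$, we have
$|xn|<|yd|$ on the boundary of the half disk $\{\Re(s)\geq0,\ |s|\leq R\}$
for all large $R$. By Rouch\'e's theorem, $\chi$ has two ORHP roots, as $yd$
does. Thus $\delta\notin\IS(g)$. \hfill$\square$

\section{Exact RIR Analysis}

\subsection{Idea: Strict Stabilization in One Step}

A first order all-pass perturbation has two parameters, a gain $k$ and a pole
$-a$, and it makes $\chi$ a cubic. We fix $k$ and a frequency $\omega$, and
choose $a$ so that the coefficient of $s$ in $\chi$ equals $\omega^2$. The
Hurwitz determinant $c_1c_2-c_0$ can then be read off from
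\begin{equation}\label{mod}
\begin{aligned}
|n(j\omega)|^2&=1+r^2\omega^2,\\
|d(j\omega)|^2&=(q-\omega^2)^2+p^2\omega^2 .
\end{aligned}
\end{equation}

\smallskip
\begin{lemma}\label{lem:ap}
Let $g$ be given by (\ref{g}), and let $k,\omega\in\IR$ satisfy
\begin{equation}\label{side}
0<k<q,\quad 0<\omega^2<q,\quad v:=-(p+kr)>0 .
\end{equation}
Then
\[
\delta(s):=k\,\frac{s-a}{s+a},\qquad a:=\frac{k+q-\omega^2}{v},
\]
is stable and has norm $k$. It belongs to $\IS(g)$ if and only if
$k|g(j\omega)|>1$.
\end{lemma}
\smallskip

\textit{Proof:}
The first claim holds because $a>0$. The cubic $\chi=(s+a)d-k(s-a)n$ has the
coefficients
\begin{align*}
c_2&=a+p-kr,\\
c_1&=k+q-av=\omega^2>0,\\
c_0&=a(q-k)>0 .
\end{align*}
By the definitions of $a$ and $v$, and by (\ref{mod}),
\begin{align}
v(c_1c_2-c_0)
&=av\,(k-q+\omega^2)+v(p-kr)\,\omega^2\notag\\
&=k^2-(q-\omega^2)^2+(k^2r^2-p^2)\,\omega^2\notag\\
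&=k^2|n(j\omega)|^2-|d(j\omega)|^2 .\label{key}
\end{align}
The second claim now follows from (\ref{RH}). \hfill$\square$

\subsection{Two Classes of Second Order Systems with Exact RIR}

We can now state the main theorem of \cite{HIH20}. The last expression in
(\ref{rir}) is a by-product of the present proof.

\smallskip
\begin{theorem}\label{thm}
Let $g$ be given by (\ref{g}).
\begin{itemize}
\item[(i)] If $q<0$ and $p+rq>0$, then $\rho_*=1/|g(0)|=|q|$.
\item[(ii)] If $q>0$, $p<0$, and $r^2q^2+2q-p^2>0$, then
\begin{equation}\label{rir}
\rho_*=\frac{1}{\|g\|_{L_\infty}}=\frac{1}{|g(j\omega_p)|}
=\sqrt{q^2-\omega_p^4}.
\end{equation}
Here $\omega_p^2=q-p^2/2$ when $r=0$, while for $r\neq0$
\begin{equation}\label{wp}
\omega_p^2=\frac{\sqrt{1+r^2(r^2q^2+2q-p^2)}-1}{r^2}.
\end{equation}
\end{itemize}
\end{theorem}
\smallskip

The proof is completed in the Appendix. A constant perturbation settles (i).
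For (ii), completing a square locates the peak gain and also verifies
(\ref{side}).

As an illustration, take $p=-1$, $q=1$, and $r=2/3$. Statement (ii) gives
$\omega_p^2\approx0.633$ and $\rho_*\approx0.774$. Case (d) of \cite{HIH20}
concerns $3g$, whose RIR is therefore $0.774/3=0.258$, as reported there.
Lemma~\ref{lem:ap} does not require the exact peak frequency. For instance,
$k=4/5$ and $\omega^2=19/30$ give $a=5/2$ and the Hurwitz polynomial
\[
\chi(s)=s^3+\tfrac{29}{30}s^2+\tfrac{19}{30}s+\tfrac12 .
\]

\section{Application to Neuronal Dynamics}

The linearized FitzHugh--Nagumo model \cite{FH61} studied in \cite{HIH20} is
a constant multiple of (\ref{g}) with $r=0$, $p<0$, and $2q>p^2$. Here
$\rho_*=|p|\sqrt{q-p^2/4}$, and $v=|p|$ is positive for every $k$.
Lemma~\ref{lem:ap} with $\omega=\omega_p$ shows that
\[
\delta(s)=k\,\frac{s-a}{s+a},\qquad a=\frac{k}{|p|}+\frac{|p|}{2},
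\]
stabilizes (\ref{g}) for every gain in the interval $\rho_*<k<q$.

For the nominal parameters of \cite{HIH20}, the linearization is $g/10$ with
$p\approx-0.0981$ and $q\approx0.0857$. Its RIR is $10\rho_*\approx0.283$,
which agrees with the value found there. This calculation holds the
linearization fixed. The shift of the equilibrium caused by $\delta(0)\neq0$
is a separate matter, treated in \cite{HIH20}.

\section{Conclusion}

We have reproved the exact RIR formulas for the two second order classes of
\cite{HIH20}. For the class with two unstable poles, identity (\ref{key})
shows that the small gain bound and the stability test are governed by the
same quantity, which is why the bound is tight. The identity is specific to a
cubic characteristic polynomial, and we make no claim about systems of higher
order.

\appendix[Proof of Theorem~\ref{thm}]

(i) A constant $\delta=k$ gives $\chi=s^2+(p-kr)s+q+k$. As $p+rq>0$, this is
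Hurwitz for all $k$ slightly above $-q=|q|$. Hence $\rho_*\leq|q|$, and
Proposition~\ref{prop:lb}(a) gives equality.

\smallskip
(ii) Since $0<r^2q^2+2q-p^2<r^2q^2+2q$, the equation
\[
r^2W^2+2W=r^2q^2+2q-p^2
\]
has a root $W\in(0,q)$. Solving for the positive root gives $W=\omega_p^2$,
as defined in the theorem. Put $b:=\sqrt{q^2-W^2}\in(0,q)$. The equation then
reads
\begin{equation}\label{b}
p^2-r^2b^2=2(q-W)>0 .
\end{equation}
By (\ref{mod}) and (\ref{b}), for every real $\omega$,
\begin{align*}
&|d(j\omega)|^2-b^2|n(j\omega)|^2\\
&\quad=\omega^4+(p^2-r^2b^2-2q)\,\omega^2+q^2-b^2
=(\omega^2-W)^2 .
\end{align*}
Therefore $\|g\|_{L_\infty}=|g(j\omega_p)|=1/b$, and
Proposition~\ref{prop:lb}(b) gives $\rho_*\geq b$.

From (\ref{b}) and $p<0$ we also get $p+br<0$. Hence every $k$ slightly above
$b$ satisfies (\ref{side}) with $\omega=\omega_p$, and
$k|g(j\omega_p)|=k/b>1$. Lemma~\ref{lem:ap} gives $\rho_*\leq k$ for all such
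$k$, so $\rho_*=b$. \hfill$\square$

\end{document}
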